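# A Short Proof of the Xiao–Boyd Convergence Theorem for Distributed Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the weighted gradient method for minimizing a sum of node costs with a fixed total resource, started from a feasible allocation. The second derivatives of the costs lie between positive constants. The weight matrix has zero row and column sums, and need not be symmetric. Xiao and Boyd gave an eigenvalue condition under which the method converges monotonically at a guaranteed linear rate, together with an equivalent linear matrix inequality.

We give a short proof of their theorem, with the same assumptions and the same rate. The rate comes from one chain of four inequalities, with no projection, dual norm, pseudoinverse or auxiliary minimization. The equivalence comes from one sum-of-squares identity, which also supplies a transposition step that the original argument omits for nonsymmetric weights. The same proof applies to general full-rank linear equality constraints.

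**Key words:** resource allocation, weighted gradient method, convergence rate, linear matrix inequality.

## 1 Introduction

A network of $n\ge 2$ nodes is to share a total amount $c$ of some resource. Node $i$ incurs the cost $f_i(x_i)$ when it holds the amount $x_i\in\mathbf R$, so the best allocation solves

$$
\begin{array}{ll}
\text{minimize} & f(x)=\sum_{i=1}^n f_i(x_i)\\
\text{subject to} & \mathbf 1^Tx=c,
\end{array}\tag{1}
$$

where $\mathbf 1=(1,\dots,1)$. Each $f_i$ is twice continuously differentiable, and there are constants $l_i$ and $u_i$ with

$$
0<l_i\le f_i''(x_i)\le u_i \quad\text{for all } x_i\in\mathbf R. \tag{2}
$$

We write $L=\mathbf{diag}(l_1,\dots,l_n)$ and $U=\mathbf{diag}(u_1,\dots,u_n)$. Since $f$ is strongly convex, (1) has exactly one solution $x^\star$, and $\nabla f(x^\star)$ is a multiple of $\mathbf 1$. We set $f^\star=f(x^\star)$.

### 1.1 The center-free algorithm

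The center-free algorithm starts from a feasible point $x(0)$ and iterates

$$
x(t+1)=x(t)-W\nabla f(x(t)),\qquad t=0,1,\dots, \tag{3}
$$

with a weight matrix $W\in\mathbf R^{n\times n}$ that satisfies

$$
\mathbf 1^TW=0,\qquad W\mathbf 1=0. \tag{4}
$$

The first condition keeps the iterates feasible, and the second makes $x^\star$ a fixed point. In a distributed implementation $W$ has the sparsity pattern of the network, but this plays no part in the analysis.

### 1.2 Previous work

The algorithm is due to Ho, Servi and Suri [HSS80], who used symmetric weights. The theorem proved below is Theorem 1 of Xiao and Boyd [XB06]. Their proof rescales the gradient by $L^{-1/2}$ and projects it orthogonally to $L^{-1/2}\mathbf 1$. It then rewrites two Taylor bounds in terms of the projected vector, applying a Rayleigh quotient estimate to one and minimizing the other. Their linear matrix inequality (LMI) is obtained by a rank-one shift and a Schur complement.

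The plan behind this argument goes back to Polyak [Pol63]: bound the decrease per step from below, and the optimality gap from above, by the same quadratic form in the gradient. When the second bound is taken as a hypothesis, the rate follows in a few lines [KNS16]. For problem (1), the work lies in establishing it with the right constant, for a form that is singular.

Later papers do this in several ways for related algorithms. Doan and Olshevsky [DO17] subtract the optimal multiplier from the gradient, and Wu, Magnússon and Johansson [WMJ23] use a projector built from a pseudoinverse. Both obtain rates in terms of scalar curvature bounds. The argument closest to ours is that of Necoara, Nesterov and Glineur [NNG17, §3] for a randomized coordinate method. They construct a dual norm on the subspace $\mathbf 1^Tx=0$, express it by a pseudoinverse, bound the strong convexity constant in that norm, and minimize the resulting lower model.

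We keep Polyak's plan and remove these constructions. Instead of adjusting the gradient, we use the fact that the error $x-x^\star$ already lies in the range of the singular form. (The quantity $y^TMy$ in our proof is the squared dual norm of the error in the sense of [NNG17], but we need no facts about that norm.) Two devices are borrowed. One is to state a spectral gap as $V^2\succeq\lambda V$, and the other is to exploit it by solving a linear equation. Both are familiar from the integrated Bakry–Émery criterion and duality proofs of Poincaré inequalities; see [BGL14, §4.8]. We have not seen the identity (12) below in earlier work, although its counterpart for invertible weights has a classical explanation, recalled in §2.1.

### 1.3 Outline

In §2 we state and prove the theorem, using only Taylor's formula and basic facts about symmetric matrices, and then comment on the form of the LMI. In §3 we treat general equality constraints. We conclude in §4.

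## 2 Convergence conditions

For a symmetric matrix $Z$, let $\lambda_i(Z)$ be its $i$th largest eigenvalue. Define

$$
M=W+W^T-W^TUW,\qquad V=L^{1/2}ML^{1/2},\qquad \lambda=\lambda_{n-1}(V).
$$

**Theorem 1 (Xiao and Boyd)** *Assume (2) and (4). If*

$$
\lambda>0, \tag{5}
$$

*then from any feasible $x(0)$ the iterates (3) converge to $x^\star$, the objective decreases strictly as long as $x(t)\ne x^\star$, and*

$$
f(x(t))-f^\star\le\eta^t\,\big(f(x(0))-f^\star\big),\qquad \eta=1-\lambda\in[0,1). \tag{6}
$$

*Moreover, (5) holds if and only if*

$$
K=\begin{bmatrix} W+W^T+(1/n)\mathbf 1\mathbf 1^T & W\\ W^T & U^{-1}\end{bmatrix}\succ0. \tag{7}
$$

**Proof.** By (4) we have $M\mathbf 1=0$, so $V$ is singular. Hence (5) says that $V$ is positive semidefinite of rank $n-1$. Since $L^{1/2}$ is invertible, (5) is therefore equivalent to

$$
g^TMg>0\quad\text{for every } g \text{ that is not a multiple of } \mathbf 1. \tag{8}
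$$

*The rate.* Assume (5). Each eigenvalue of $V$ is zero or at least $\lambda$, so $V^2\succeq\lambda V$. Cancelling the outer factors $L^{1/2}$ gives

$$
MLM\succeq\lambda M\succeq 0. \tag{9}
$$

Taylor's formula and (2) give, for all $x$ and $s$, with $g=\nabla f(x)$,

$$
2g^Ts-s^TUs\ \le\ 2\big(f(x)-f(x-s)\big)\ \le\ 2g^Ts-s^TLs. \tag{10}
$$

Let $x$ be feasible, and let $x^+=x-Wg$ be the next iterate. By (8), the range of $M$ consists of all vectors with zero sum, so $x-x^\star=My$ for some $y$. Then

$$
\begin{aligned}
2\lambda\big(f(x)-f^\star\big)
&\le 2\lambda\, g^TMy-\lambda\, y^TMLMy &&\text{by (10) with } s=My\\
&\le 2\lambda\, g^TMy-\lambda^2 y^TMy &&\text{by (9)}\\
&\le g^TMg &&\text{since } (g-\lambda y)^TM(g-\lambda y)\ge0\\
&\le 2\big(f(x)-f(x^+)\big) &&\text{by (10) with } s=Wg.
\end{aligned}\tag{11}
$$

Since $x^+$ is feasible, this yields $0\le f(x^+)-f^\star\le\eta\,(f(x)-f^\star)$. For $x\ne x^\star$ it shows that $\eta\ge0$ and $f(x^+)<f(x)$, and (6) follows by induction. Finally, (10) at the point $x^\star$ with $s=x^\star-x(t)$ has zero linear term, so $s^TLs\le2(f(x(t))-f^\star)\to0$. Thus $x(t)\to x^\star$.

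*The LMI.* For any $a,b\in\mathbf R^n$, put $g=a+b$ and $r=b-UWg$. Then

$$
\begin{bmatrix}a\\ b\end{bmatrix}^TK\begin{bmatrix}a\\ b\end{bmatrix}
=g^TMg+r^TU^{-1}r+\frac{(\mathbf 1^Ta)^2}{n}, \tag{12}
$$

because both sides expand to $2a^TWg+b^TU^{-1}b+(\mathbf 1^Ta)^2/n$.

If (8) holds, the three terms on the right are nonnegative. If they all vanish, then $g$ is a multiple of $\mathbf 1$, so $b=r=0$. Then $a=g$ is a multiple of $\mathbf 1$ with zero sum, so $a=0$. Hence $K\succ0$.

Conversely, let $K\succ0$, and suppose $g$ is not a multiple of $\mathbf 1$. Adding a multiple of $\mathbf 1$ to $g$ changes neither $Wg$ nor $g^TMg$, so we may assume that $a=g-UWg$ has zero sum. With $b=UWg$, the last two terms in (12) vanish. Since $(a,b)\ne0$, we get $g^TMg>0$, which is (8). $\square$

**Remark.** The value $\eta=0$ can occur, for example with $L=U=I$ and $W=I-(1/n)\mathbf 1\mathbf 1^T$. In that case we read $\eta^0$ as $1$ in (6).

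### 2.1 The off-diagonal blocks of the LMI

We have stated (7) exactly as in [XB06, (14)], where it is justified by a Schur complement. The Schur complement of $U^{-1}$ in $K$, however, is

$$
W+W^T-WUW^T+(1/n)\mathbf 1\mathbf 1^T,
$$

which contains $WUW^T$ where $M$ contains $W^TUW$. These matrices can differ when $W$ is not symmetric. For instance, let $W=I-P$, where $P$ is the $3\times3$ cyclic shift with $P_{12}=P_{23}=P_{31}=1$. Their $(1,2)$ entries are then $-u_2$ and $-u_1$, respectively. So that argument needs a further step. The substitution $g=a+b$ in (12) takes care of it, and shows that the LMI is correct as printed.

The semidefinite programs in [XB06, §4.1] have the two off-diagonal blocks exchanged. The corresponding version of (7) is also equivalent to (5): its Schur complement is $M+(1/n)\mathbf 1\mathbf 1^T$, which is positive definite exactly when (8) holds.

For invertible $W$, the analogous fact is well known in the theory of symmetrized smoothers for linear systems; see, *e.g.*, [Vas08]. In that case $W+W^T-W^TUW$ and $W+W^T-WUW^T$ are both congruent to $W^{-1}+W^{-T}-U$. Our $W$ is singular, and (12) avoids having to invert it on a subspace.

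## 3 Extensions

The proof also gives the result for general equality constraints stated in [XB06, §6.1]. Consider minimizing a twice continuously differentiable function $f:\mathbf R^n\to\mathbf R$ subject to $Ax=c$, where $A\in\mathbf R^{m\times n}$ has rank $m<n$ and $c\in\mathbf R^m$. Suppose that $L$ and $U$ are symmetric positive definite matrices with

$$
s^TLs\le s^T\nabla^2f(x)\,s\le s^TUs\quad\text{for all } x, \text{ and all } s \text{ with } As=0,
$$

and that $AW=0$ and $WA^T=0$. Then Theorem 1 holds with $\lambda=\lambda_{n-m}(V)$, and with $\Pi=A^T(AA^T)^{-1}A$ in place of $(1/n)\mathbf 1\mathbf 1^T$.

To see this, note that $MA^T=0$, so $V$ has at least $m$ zero eigenvalues. Hence $\lambda>0$ says that $V$ is positive semidefinite of rank $n-m$. Now repeat the proof with the replacements

$$
\begin{aligned}
\text{multiple of } \mathbf 1\quad&\to\quad\text{vector in the range of } A^T,\\
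\text{vector with zero sum}\quad&\to\quad\text{vector in the nullspace of } A,\\
(\mathbf 1^Ta)^2/n\quad&\to\quad a^T\Pi a.
\end{aligned}
$$

The bounds (10) are used only for $s=x-x^\star$, $s=Wg$ and $s=x^\star-x(t)$, all of which lie in the nullspace of $A$. The choice $A=[I_m\ \cdots\ I_m]$ covers the case of a vector of $m$ resources at each node.

## 4 Conclusions

We have reduced the Xiao–Boyd theorem to the chain (11) and the identity (12). In the chain, the lower curvature bound, the spectral gap and the upper curvature bound each account for one inequality, and the remaining inequality says that a square is nonnegative. The rate is the same as in [XB06], and the overall plan is still Polyak's. The simplification is that the singularity of $M$, which earlier proofs handle with a projected gradient or a dual norm, is dealt with by writing $x-x^\star=My$.
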